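\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\pbar}{\bar p}
\newcommand{\tbar}{\bar\tau}

\begin{document}
\title{Timely and Consistent Memory Access:\\
The Asymptotic Age--Memory Trade-off under Bernoulli Writes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fresh a consistent view of a shared memory can be. Each of $n$ objects is rewritten independently with probability $\lambda/n$ per slot. A single reader sees all timestamps and copies one object per slot, while a pool retains at most $B$ superseded versions. The client needs a snapshot, that is, versions of all objects that were current at the same time. For fixed $\lambda>1$ and $n\to\infty$, we find the trade-off between pool size and average snapshot age over all causal reading and retention policies. There is a sharp threshold for $B$. It is an explicit multiple of $\ln n$ for $1<\lambda<2$, and it is $n(\lambda-2-\ln(\lambda-1))/\lambda$ for $\lambda>2$. A constant factor below the threshold, every policy has superpolynomial age. A constant factor above it, the optimal age is linear in $n$. We determine its leading coefficient and show that periodic policies approach it. For $\lambda<1$ and no pool, the optimal age is bounded, but it is exponential in $n$ if the reader learns of writes only by reading.
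\end{abstract}

\section{Introduction}
A reader that serves a client from shared memory faces two problems. Copying takes time, so what it delivers is old. Writes continue while it copies, so what it delivers may be inconsistent. Mechanisms such as Read-Copy-Update (RCU) \cite{rcu} solve the second problem without blocking the writer, by keeping superseded versions until they have been read. They pay for this in memory.

Ramani, Seskar and Yates \cite{rsy} studied a reader for which timestamps are cheap and objects are expensive to copy. For one object with Bernoulli writes, they found the policy that minimizes Age of Information \cite{kyg} plus a sampling cost. In their model the cost stands in for a long read, and the other objects in the memory are set aside. Consistency is then automatic.

Many clients need several objects at once. A map, a database replica or a checkpoint is useful only if its parts come from the same state of the memory. We therefore place $n$ objects in the model of \cite{rsy} and ask two questions. How fresh can the client's consistent view be? How many superseded versions must be kept to achieve this? We optimize over all causal ways of reading and retaining versions, so the answers do not depend on a choice among non-blocking mechanisms.

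\subsection{Related Work}
Timeliness in shared memory has been analyzed for particular primitives. RCU and readers--writer locks are compared in \cite{lock}. The closest work to ours besides \cite{rsy} is \cite{agemem}, which computes the age in memory and the mean number of RCU copies for one object with Poisson read requests. There the number of copies is unconstrained and the reads are not controlled. The age of a group of updates that are useful only together appears in \cite{hdf}, in a wireless scheduling problem.

The literature on atomic snapshots and multiversion memory, e.g., \cite{afek,mvgc,visible}, treats worst-case step and space complexity. Tomsic, Bravo and Shapiro \cite{tbs} prove a qualitative three-way trade-off between the consistency, delay and freshness of transactional reads.

The ingredients of our policy are known systems techniques. Repeatedly copying modified pages ahead of time is the \emph{pre-copy} method of live migration \cite{theimer,clark}, whose dependence on the write rate is modeled in \cite{akoush}. Saving a page when it is overwritten during a checkpoint is \emph{copy-on-write} \cite{lnp}, and adapting the copying order to a bounded buffer is studied in \cite{aickpt}. That back-to-back updating need not minimize age is known from \cite{lazy,wait}. To our knowledge, the optimal snapshot age for a given pool size, and the thresholds for that size, have not been determined before.

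\subsection{Contributions and Paper Outline}
Section~\ref{sec:model} gives the model. The load $\lambda$ is the mean number of writes during one read. Section~\ref{sec:opt} proves the main result, Theorem~\ref{thm:main}, for fixed $\lambda>1$ and $n\to\infty$. The pool size enters through one explicit number $D$. If $\lambda>1+D$, every policy has superpolynomial age. If $\lambda<1+D$, the optimal average age is asymptotic to
\[
\frac n\lambda\,\min_{\lambda-1<d\le D}\left\{d+\frac12\ln\frac{e^d-\lambda}{d+1-\lambda}\right\}.
\]
The main work is the converse, which must cover adaptive policies that read ahead and assemble several snapshots at once. We reduce all of them to one scalar recursion and bound its cost with a potential function. Section~\ref{sec:num} gives numerical values.

Section~\ref{sec:time} considers a reader that does not see timestamps, a case raised at the end of \cite{rsy}. For $\lambda<1$ and no pool, timestamps make the difference between bounded and exponential age.

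\section{System Model}\label{sec:model}
Time is divided into slots $t=0,1,2,\ldots$. There are $n$ objects, one Writer and one Reader.

\subsection{Writing source updates to memory}
Each object starts with a version that has timestamp $0$. At the end of slot $t-1$, each object is written with probability $p=\lambda/n$, independently over objects and slots. The write creates a version with timestamp $t$ and \emph{supersedes} the previous version. The Writer is never blocked. We write $\pbar=1-p$.

The memory holds the $n$ current versions and a \emph{pool} of at most $B$ superseded versions. After the writes at the end of a slot, the policy chooses which versions to keep among those in the pool and those just superseded. The others are lost.

\subsection{Reading snapshots from memory}
In slot $t$ the Reader either idles, $a(t)=0$, or reads one current or pooled version, $a(t)=1$. As in \cite{rsy}, the read completes at the end of the slot and is unaffected by a write in that slot. The Reader may keep everything it has read.

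The \emph{snapshot} $S_u$ is the set of versions that are current at the start of slot $u$. It is \emph{complete} at time $t$ if all its versions were read before slot $t$. Call $u$ an \emph{epoch} if some version has timestamp $u$. Let $U(t)$ be the latest epoch whose snapshot is complete at time $t$, or $0$ if there is none. The age at the client is
\[
y(t)=t-U(t).
\]

\subsection{Problem Formulation}
A policy $\pi$ chooses the reads and the pool contents. It may use all past writes and independent randomness. Given a sampling cost $c\ge0$, the optimal average cost is
\begin{equation}\label{eq:g}
g_n=\inf_\pi\ \limsup_{N\to\infty}\frac1N\,\E_\pi\sum_{t=0}^{N-1}\bigl(y(t)+c\,a(t)\bigr).
\end{equation}
For $n=1$ and $B=0$ this is the problem of \cite{rsy}. We fix $\lambda$ and $c$ and let $n\to\infty$. Since $g_n$ is within $c$ of the optimal average age, our results hold for both quantities.

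Define
\begin{equation}\label{eq:G}
G(x)=\max_{v\ge0}\{x(1-e^{-v})-v\}=
\begin{cases}0,&0\le x\le1,\\ x-1-\ln x,&x>1.\end{cases}
\end{equation}
We consider two regimes for $B=B_n$ and assign to each a \emph{backlog limit} $D$.
\begin{itemize}
\item \emph{Small pools:} $B_n/\ln n\to b\in[0,\infty)$. Then $D=1/\bigl(b(e^{1/b}-1)\bigr)<1$, with $D=0$ if $b=0$.
\item \emph{Large pools:} $B_n/\ln n\to\infty$ and $B_n/n\to m\in[0,\infty]$. Then $D$ is the solution in $[1,\infty]$ of $G(D)=\lambda m$.
\end{itemize}
Every sequence $B_n$ has a subsequence in one of these regimes.

\section{Characterization of Cost Optimality}\label{sec:opt}
Throughout this section $\lambda>1$ and $B_n$ is in one of the two regimes. We scale durations and numbers of versions by $p$. In these units the memory has size $\lambda$, each object is written at rate $1$, and the Reader reads at rate $1$. The proofs of the propositions are in the Appendix.

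Let $d_0=\lambda-1$, and let $d_1$ be the positive root of $d=\lambda(1-e^{-d})$. Put
\[
s(w)=1-\lambda e^{-w},\qquad z(w)=w-d_0,
\]
and, for $w>d_0$,
\begin{equation}\label{eq:tau}
\tau(w)=\ln\frac{e^w-\lambda}{w-d_0}=w+\ln\frac{s(w)}{z(w)}.
\end{equation}

\begin{lemma}\label{lem:tau}
We have $d_0<d_1$, and $\tau(w)>w$ on $(d_0,d_1)$. On $(d_0,d_1]$ the function $\tau$ is strictly convex and decreases from $\infty$ to $\tau(d_1)=d_1$. It increases afterwards. The function $w+\tau(w)/2$ decreases on $(d_0,d^\circ]$ and increases on $[d^\circ,\infty)$, where $d^\circ$ is the unique solution in $(d_0,d_1)$ of
\begin{equation}\label{eq:dcirc}
\frac1{d+1-\lambda}-\frac1{1-\lambda e^{-d}}=2 .
\end{equation}
\end{lemma}
\begin{proof}
The difference $s(w)-z(w)=\lambda(1-e^{-w})-w$ is positive on $(0,d_1)$ and negative beyond $d_1$. Since $e^{\lambda-1}>\lambda$, we have $s(d_0)>0=z(d_0)$, so $d_0<d_1$. From $s'=1-s$ we get $\tau'=1/s-1/z$ and $\tau''=1/z^2-(1-s)/s^2$. Hence $\tau'$ increases strictly from $-\infty$ to $0$ on $(d_0,d_1]$ and is positive afterwards. Equation \eqref{eq:dcirc} says that $\tau'=-2$.
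\end{proof}

\subsection{Constraints on Every Policy}
Reading ahead has diminishing returns, because a version that is read early may be superseded before the snapshot is taken. For $-1\le u<u'$, call a version \emph{new} if its timestamp exceeds $u$. Let $R(u,u')$ be the number of slots before $u'$ in which a new version is read. Let $H(u,u')$ be the number of new versions in $S_{u'}$ that are read before slot $u'$.

\begin{proposition}[Reading ahead]\label{prop:ahead}
Let $\eta>0$ and $\kappa=(1+\eta)\ln(1+\eta)-\eta>0$. Under every policy,
\[
\Prob\bigl[pH(u,u')>1-e^{-pR(u,u')}+\eta\bigr]\le e^{-\kappa/p}.
\]
\end{proposition}

Let $Q(u)=n-H(-1,u)$ be the number of versions in $S_u$ that are unread at the start of slot $u$. Proposition~\ref{prop:ahead} gives
\begin{equation}\label{eq:Q}
\Prob[pQ(u)<d_0-\eta]\le e^{-\kappa/p}.
\end{equation}
So a snapshot almost always starts with a backlog of unread versions. The pool limits how large a backlog can be cleared. Let $W(u)$ be the number of versions with timestamp at most $u$ that are first read in slot $u$ or later.

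\begin{proposition}[Backlog limit]\label{prop:cap}
Let $D<\infty$ and $\eta>0$. There is $\delta>0$ such that, for all large $n$, every policy and every $u$,
\[
\Prob\bigl[S_u\text{ is ever complete and }pW(u)>D+\eta\bigr]\le
\begin{cases}\exp(-n^\delta)&\text{for small pools},\\ \exp(-\delta n)&\text{for large pools}.\end{cases}
\]
\end{proposition}

Suppose that two delivered snapshots are a time $T$ apart and that the first has backlog $w$. We will see that the second has backlog at least
\begin{equation}\label{eq:Phi}
\Phi(w,T)=\lambda(1-e^{-T})-\psi(T-w),\qquad
\psi(v)=\begin{cases}v,&v\le0,\\ 1-e^{-v},&v>0,\end{cases}
\end{equation}
up to a small error. The case $T<w$ corresponds to overlapping snapshots. To bound the cost of every sequence that obeys this recursion, define
\begin{equation}\label{eq:V}
\tbar(w)=\tau(\min\{w,d_1\}),\qquad
V(w)=\int_{d_0}^w\frac{\tbar(v)}{s(\min\{v,d_1\})}\,dv .
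\end{equation}
The integrand is positive, nonincreasing, and constant beyond $d_1$. Its singularity at $d_0$ is logarithmic. Thus $V$ is continuous, increasing and concave on $[d_0,\infty)$, it grows linearly, and $V(d_0)=0$.

\begin{proposition}[Potential inequality]\label{prop:pot}
If $w,w'>d_0$, $T>0$ and $w'\ge\Phi(w,T)$, then
\begin{equation}\label{eq:pot}
T^2\ge T\,\tbar(w')+V(w)-V(w').
\end{equation}
\end{proposition}

The terms in $V$ telescope. Averaged over time, the spacing between snapshots is therefore at least $\tbar$ of their backlog.

\subsection{A Periodic Policy}
Fix $d$ with $d_0<d<\min\{D,d_1\}$, a period $T>\tau(d)$, and an integer $K\ge2$. Fix also $T'>0$ with $e^{-T'}<d-d_0$. Put $\ell=\lfloor d/p\rfloor$ and $L=\lceil T/p\rceil$.

The policy \emph{marks} objects whose current version it holds, and a write removes the mark. In a \emph{pre-copy slot}, the Reader reads the current version of an unmarked object, if there is one, and marks it. Time is divided into rounds. A round starts by erasing all marks and running $\lceil T'/p\rceil$ pre-copy slots. It then runs $K$ cycles of $L$ slots. A cycle that starts in slot $u$ has three steps.
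\begin{enumerate}
\item \emph{Cut.} The current versions of the unmarked objects are declared \emph{needed}. The round fails if there are more than $\ell$ of them.
\item \emph{Collect.} For $\ell$ slots the Reader reads the needed versions, giving priority to those already superseded. The pool keeps exactly the needed versions that are superseded and unread. The round fails if these ever number more than $B$. Otherwise $S_u$ is complete at time $u+\ell$.
\item \emph{Pre-copy.} The objects not written since the cut are marked, and $L-\ell$ pre-copy slots follow.
\end{enumerate}
After a failure, the policy empties the pool and idles until the round ends.

\begin{proposition}[Achievability]\label{prop:ach}
Let $\hat g_n$ be the average cost of this policy. Then $\limsup_{n\to\infty}p\,\hat g_n\le d+T/2+C/K$, where $C$ does not depend on $K$.
\end{proposition}

\subsection{Average Cost Optimality}
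\begin{theorem}\label{thm:main}
Fix $\lambda>1$ and $c\ge0$. Let $B_n$ be a sequence of small or large pools with backlog limit $D$.
\begin{enumerate}
\item[(i)] If $\lambda<1+D$, then with $d^*=\min\{D,d^\circ\}$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{g_n}{n}=\frac1\lambda\left(d^*+\frac12\ln\frac{e^{d^*}-\lambda}{d^*+1-\lambda}\right).
\end{equation}
\item[(ii)] If $\lambda=1+D$, then $g_n/n\to\infty$.
\item[(iii)] If $\lambda>1+D$, there is $\delta>0$ such that, for large $n$, $g_n\ge\exp(n^\delta)$ for small pools and $g_n\ge\exp(\delta n)$ for large pools.
\end{enumerate}
\end{theorem}

\begin{proof}
For (iii), choose $\eta$ with $D+\eta<d_0-\eta$. If $S_u$ is ever complete, then $W(u)\ge Q(u)$. So the probability that $S_u$ is ever complete is at most $\epsilon_n$, the sum of the bounds in \eqref{eq:Q} and Proposition~\ref{prop:cap}. For $t>k$, the event $y(t)\le k$ requires one of $S_{t-k},\ldots,S_{t-1}$ to be complete. Taking $k=\lfloor1/(2\epsilon_n)\rfloor$ gives
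\begin{equation}\label{eq:rare}
\E\,y(t)\ge(k+1)(1-k\epsilon_n)\ge\frac1{4\epsilon_n}.
\end{equation}
This proves (iii) after decreasing $\delta$.

The upper bound in (i) follows from Proposition~\ref{prop:ach} by letting $K\to\infty$, then $T\downarrow\tau(d)$, and then $d\uparrow d^*$.

It remains to prove the lower bounds in (i) and (ii). For $x>d_0$ let
\[
F(x)=\inf_{d_0<w\le x}\{w+\tbar(w)/2\}.
\]
Fix $\eta,\nu,\Lambda>0$ and put $F_\eta=F(D+5\eta)-4\eta$. By Lemma~\ref{lem:tau}, as $\eta\downarrow0$, $F_\eta$ tends to $d^*+\tau(d^*)/2$ in case (i) and to $\infty$ in case (ii). Fix a policy and a block of slots $[t_0,t_1)$ with $t_1-t_0=\lfloor\Lambda/p\rfloor$.

\emph{Step 1: a good event.} Let $N(u,u')$ be the number of versions in $S_{u'}$ with timestamp above $u$. It is $\Bin(n,1-\pbar^{\,u'-u})$. Consider the following conditions, for all $u<u'$ and all $v$ in $[t_0,t_1]$:
\begin{align}
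pH(u,u')&\le1-e^{-pR(u,u')}+\eta,& pN(u,u')&\ge\lambda\bigl(1-e^{-p(u'-u)}\bigr)-\eta,\label{eq:good1}\\
pQ(v)&\ge d_0-\eta,& pW(v)&\le D+\eta\ \text{ if $S_v$ is ever complete}.\label{eq:good2}
\end{align}
There are $O(n^2)$ conditions. By Propositions~\ref{prop:ahead} and~\ref{prop:cap} and Hoeffding's inequality \cite{hoeffding}, they all hold with probability $1-o(1)$, uniformly over policies and blocks. Steps 2--4 are pathwise on this event.

\emph{Step 2: the age in the block.} Divide $(t_0,t_1]$ into consecutive intervals of length $\nu/p$, the last possibly shorter. In each interval that contains a value $U(t)$ with $t\le t_1$, select the smallest such value. This gives epochs $u_1<\cdots<u_J$ with $J\le\Lambda/\nu+1$. Let $r_j\le t_1$ be the first time at which $U(t)=u_j$.

Let $W_j$ be the number of versions in $S_{u_1}\cup\cdots\cup S_{u_j}$ that are unread at the start of slot $u_j$. All of them are read before slot $r_j$, so
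\begin{equation}\label{eq:Wj}
Q(u_j)\le W_j\le\min\{W(u_j),\,r_j-u_j\}.
\end{equation}
Put $w_j=pW_j$. By \eqref{eq:good2}, $d_0-\eta\le w_j\le D+\eta$ for $1\le j\le J$. Put also $u_0=t_0$, $u_{J+1}=t_1$, $w_{J+1}=0$ and $T_j=p(u_j-u_{j-1})$.

Let $\tilde U(t)$ be the largest $u_j$, $1\le j\le J$, with $r_j\le t$, or $t_0$ if there is none. Within the block, $y(t)\ge t-\tilde U(t)-\nu/p$. The sum of $t-\tilde U(t)$ over the block counts the pairs $(v,t)$ with $\tilde U(t)<v\le t<t_1$. For $j\le J$, each $v\in(u_{j-1},u_j]$ lies in $r_j-v\ge u_j-v+W_j$ such pairs. Each $v\in(u_J,t_1]$ lies in $t_1-v$ pairs. Therefore
\begin{equation}\label{eq:area}
p^2\sum_{t=t_0}^{t_1-1}y(t)\ge\sum_{j=1}^{J+1}\left(\frac{T_j^2}{2}+T_jw_j\right)-\left(\nu+\frac p2\right)\Lambda .
\end{equation}

\emph{Step 3: the recursion.} Let $2\le j\le J$, and evaluate $R$, $H$ and $N$ at $(u_{j-1},u_j)$. Of the slots $u_{j-1},\ldots,u_j-1$, exactly $R$ are spent on new versions. The versions counted by $W_{j-1}$ are not new. Hence
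\[
W_j\ge\bigl(W_{j-1}-(u_j-u_{j-1})+R\bigr)^++N-H .
\]
For every real $v$, the minimum of $(\rho-v)^+-(1-e^{-\rho})$ over $\rho\ge0$ is attained at $\rho=v^+$ and equals $-\psi(v)$. Using \eqref{eq:good1}, with $\rho=pR$ and $v=T_j-w_{j-1}$, we obtain $w_j\ge\Phi(w_{j-1},T_j)-2\eta$. Since $\psi$ is $1$-Lipschitz,
\begin{equation}\label{eq:rec}
w_j+4\eta\ge\Phi(w_{j-1}+2\eta,T_j).
\end{equation}

\emph{Step 4: telescoping.} Apply Proposition~\ref{prop:pot} to \eqref{eq:rec}. By the definition of $F_\eta$, we have $w_j+\tbar(w_j+4\eta)/2\ge F_\eta$. By concavity, $V(w_j+4\eta)\le V(w_j+2\eta)+V(d_0+2\eta)$. So for $2\le j\le J$,
\[
\frac{T_j^2}2+T_jw_j\ge F_\eta T_j+\frac12\bigl[V(w_{j-1}+2\eta)-V(w_j+2\eta)-V(d_0+2\eta)\bigr].
\]
On summing, the telescoping terms contribute at least $-V(w_J+2\eta)/2$.

The two end intervals absorb this term. Indeed $w_J\le T_{J+1}$ by \eqref{eq:Wj}, and $V$ grows linearly. Hence
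\[
\frac{T_1^2}2-F_\eta T_1+\frac{T_{J+1}^2}2-F_\eta T_{J+1}-\frac{V(w_J+2\eta)}2\ge-C_\eta ,
\]
where $C_\eta$ depends only on $\lambda$, $D$ and $\eta$. If $J=0$ there is a single interval, and $T_1^2/2-F_\eta T_1\ge-F_\eta^2/2$ suffices. As $\sum_jT_j=\Lambda-o(1)$, \eqref{eq:area} gives
\[
p^2\sum_{t=t_0}^{t_1-1}y(t)\ge\Lambda\left(F_\eta-\nu-\frac{V(d_0+2\eta)}{2\nu}\right)-C_\eta-o(1).
\]

Outside the good event the cost is nonnegative. Taking expectations and averaging over consecutive blocks yields
\[
\liminf_{n\to\infty}p\,g_n\ge F_\eta-\nu-\frac{V(d_0+2\eta)}{2\nu}-\frac{C_\eta}\Lambda .
\]
Let $\Lambda\to\infty$, then $\eta\downarrow0$, and then $\nu\downarrow0$.
\end{proof}

Solving $D=\lambda-1$ for the pool size, and noting that $g_n$ is nonincreasing in $B$, gives the thresholds.

\begin{corollary}\label{cor:thr}
For $1<\lambda<2$, let $B_n^*=(\ln n)/\theta$, where $\theta>0$ solves $\theta/(e^\theta-1)=\lambda-1$. For $\lambda>2$, let
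\[
B_n^*=\frac{\lambda-2-\ln(\lambda-1)}{\lambda}\,n .
\]
If $\liminf B_n/B_n^*>1$, then $g_n=\Theta(n)$. If $\limsup B_n/B_n^*<1$, then $g_n$ grows faster than every power of $n$.
\end{corollary}

The change at $\lambda=2$ has a simple explanation. Pre-copying leaves at least about $(\lambda-1)/p$ versions unread at a cut. Initially these are superseded at rate $\lambda-1$ per slot, and the Reader removes one version from the pool per slot. For $\lambda<2$ the pool behaves as a stable queue, whose maximum over $\Theta(n)$ slots is logarithmic. For $\lambda>2$ it is overloaded for a time proportional to $n$.

\section{Numerical Evaluation}\label{sec:num}
Table~\ref{tab} evaluates the formulas of Theorem~\ref{thm:main} at three loads. The age stops improving once $D$ reaches $d^\circ$, and the useful range of pool sizes is narrow. At $\lambda=4$, a pool of $0.22n$ versions forces exponential age, while a pool of $0.28n$ is as good, to leading order, as an unlimited one. At $\lambda=1.5$, a pool of $1.25\ln n$ versions already matches an unlimited one.

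The last column is the value of the formula at $d=T=d_1$, where the pre-copy phase vanishes and snapshots are collected back to back. Since $d^\circ<d_1$, this choice is never optimal. Taking snapshots less often, and pre-copying in between, lowers both the age and the pool size.

\begin{table}[h]
\centering
\caption{Limiting values from Theorem~\ref{thm:main}}\label{tab}
\begin{tabular}{c|cc|cc|cc}
$\lambda$&threshold pool&pool with $D=d^\circ$&$d^\circ$&$\tau(d^\circ)$&least $\lim g_n/n$&$3d_1/(2\lambda)$\\\hline
$1.5$&$0.80\ln n$&$1.25\ln n$&$0.652$&$1.015$&$0.773$&$0.874$\\
$2$&$mn$, any $m>0$&$0.011\,n$&$1.226$&$1.829$&$1.070$&$1.195$\\
$4$&$0.225\,n$&$0.279\,n$&$3.315$&$4.312$&$1.368$&$1.470$
\end{tabular}
\end{table}

\section{The Value of Timestamps}\label{sec:time}
For a single object, timestamps are worth only a constant factor. Reading every $\max\{1,\lceil\sqrt{2c}\rceil\}$ slots costs at most $1/p+\sqrt{2c}$, while the optimal cost with timestamps is at least $1/2+\sqrt{2c+1/p^2-1/p}$ \cite[Lemma~2]{rsy}. For snapshots they are worth much more.

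Say that a read of an object in slot $t$ \emph{reveals} all timestamps of that object up to $t$. Call a policy \emph{blind} if the choice of whether to read, and of which object to read, depends only on revealed timestamps and independent randomness. The version delivered and the pool contents may still be chosen with full knowledge. Let $g_n^{\rm blind}$ be the infimum in \eqref{eq:g} over blind policies.

\begin{theorem}\label{thm:blind}
Fix $\lambda>0$ and $c\ge0$.
\begin{enumerate}
\item[(i)] If $\lambda<1$, then $g_n=O(1)$, even with $B=0$.
\item[(ii)] If $\limsup B_n/n<(1-e^{-\lambda/4})^2/2$, then $g_n^{\rm blind}\ge e^{\delta n}$ for some $\delta>0$ and all large $n$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. To avoid exponential age, a blind Reader thus needs a pool of linear size at every positive load. With timestamps, no pool is needed for $\lambda<1$, and a logarithmic pool suffices for $1<\lambda<2$.

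\section{Conclusion}
We determined, to leading order, the optimal age of a consistent view of $n$ objects under Bernoulli writes at load $\lambda>1$, for every pool size above a sharp threshold. Periodic alternation of pre-copying and copy-on-write collection approaches this optimum. Overlapping the snapshots, or adapting their times to the writes, gives no first-order gain.

The results assume one Reader, equal write probabilities, and uncoded versions. We have not determined the order of the age at $\lambda=1$ or on the boundary $\lambda=1+D$. Unequal write probabilities, several readers sharing a pool, and sampling costs that grow linearly in $n$ also remain open.

\appendix

We use Hoeffding's inequality in the following form. A sum of $k$ independent Bernoulli variables deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/k}$.

\section*{Proof of Proposition~\ref{prop:ahead}}
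For $u+1\le t\le u'$, let $H_t=H(u,t)$, so that $H_{u+1}=0$. Let $I_t=1$ if the version read in slot $t$ is new, current and not previously read, and let $I_t=0$ otherwise. Given the past and the read chosen in slot $t$, the variable $H_{t+1}$ is $\Bin(H_t+I_t,\pbar)$.

Put $\xi_t=1+\eta\,\pbar^{\,u'-t}$. Since $p+\pbar\,\xi_{t+1}=\xi_t$, the process
\[
M_t=\xi_t^{H_t}\prod_{k=u+1}^{t-1}\xi_k^{-I_k}
\]
is a martingale with mean $1$. At most $R=R(u,u')$ of the $I_k$ with $k<u'$ equal $1$, so
\[
\mu:=\sum_{k=u+1}^{u'-1}I_k\,\pbar^{\,u'-k}\le\sum_{i=1}^Re^{-pi}\le\frac{1-e^{-pR}}p\le\frac1p .
\]
On the event in the proposition we have $H_{u'}>\mu+\eta/p$, and hence
\[
\ln M_{u'}\ge H_{u'}\ln(1+\eta)-\eta\mu
\ge\frac\eta p\ln(1+\eta)-\mu\bigl(\eta-\ln(1+\eta)\bigr)\ge\frac\kappa p .
\]
Markov's inequality completes the proof.\qed

\section*{Proof of Proposition~\ref{prop:cap}}
A version that is superseded and unread, but is read later, must be in the pool. If $S_u$ is ever complete, then $W(u)=Q(u)+Z$, where $Z\le B$ counts the versions in $W(u)$ that are already superseded at the start of slot $u$.

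\emph{Large pools.} Choose $\eta'>0$ with $2\eta'<G(D+\eta)-G(D)$. Condition on the history at the start of slot $u$. Put $x=pQ(u)$ and $k=\lceil p^{-1}\ln\max\{x,1\}\rceil$. Among the $Q(u)$ unread versions of $S_u$, let $X$ be the number superseded by the start of slot $u+k$. Then $X$ is $\Bin(Q(u),1-\pbar^{\,k})$. By Hoeffding's inequality, outside an event of probability $2e^{-2\eta'^2n/\lambda^2}$,
\[
p(X-k)\ge x(1-e^{-pk})-pk-\eta'\ge G(x)-p-\eta' .
\]
Suppose also that $S_u$ is ever complete. At most $k$ versions are read in these $k$ slots, so $Z+X-k\le B$. Since $G$ is $1$-Lipschitz and $pB\to G(D)$, for large $n$ we have
\[
G(pW(u))\le pZ+G(x)\le pB+p+\eta'<G(D+\eta).
\]
Thus $pW(u)<D+\eta$.

\emph{Small pools.} We may assume that $D+\eta<1$. Put $d=D+\eta/2$, and let $\theta>0$ solve $d(e^\theta-1)=\theta$. The function $\theta/(e^\theta-1)$ is strictly decreasing and $d>D$, so $\theta b<1$. Choose $b'>b$ with $\theta b'<1$. For large $n$, $B\le b'\ln n$.

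Let $\ell=\lfloor d/p\rfloor$ and $k_0=\lfloor\eta/(4p)\rfloor$. In each slot $u+k$ with $0\le k<k_0$, after the read has been chosen, select $\ell$ objects whose version in $S_u$ is still current, is unread, and is not being read. If this is impossible, select any $\ell$ objects. Let $A_k$ be the number of selected objects written at the end of the slot. The selection precedes the writes, so the $A_k$ are independent $\Bin(\ell,p)$ variables.

Suppose that $S_u$ is ever complete and $pW(u)>D+\eta$. Then $Q(u)>(D+\eta)/p-B$. In slot $u+k$, at most $k_0$ of these $Q(u)$ versions have been or are being read, and at most $B$ others are superseded. For large $n$ at least $\ell$ remain, so the selection is always possible. The $A_k$ therefore count distinct versions that must enter the pool. It follows that the sum of any $r$ consecutive $A_k$ is at most $B+r$.

We show that this is unlikely. Since $de^\theta=\theta/(1-e^{-\theta})>1$, we may set
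\[
\beta=\frac{b'}{de^\theta-1},\qquad r=\lceil\beta\ln n\rceil,\qquad j=r+\lfloor b'\ln n\rfloor+1>B+r .
\]
Then $j/(rd)\to e^\theta$. As $j$ and $r$ are $O(\ln n)$, Stirling's formula gives
\[
\Prob[\Bin(r\ell,p)=j]=(1+o(1))\,e^{-rd}\frac{(rd)^j}{j!}
=n^{\beta d(e^\theta-1)-(\beta+b')\theta+o(1)}=n^{-\theta b'+o(1)} .
\]
There are $\lfloor k_0/r\rfloor=n^{1-o(1)}$ disjoint runs of $r$ slots. The probability that none has sum $j$ is at most $\exp(-n^{1-\theta b'-o(1)})$. Any $\delta\in(0,1-\theta b')$ will do.\qed

\section*{Proof of Proposition~\ref{prop:pot}}
Write $s_1=s(d_1)$. We use the elementary bounds
\begin{equation}\label{eq:elem}
e^x-1\ge x+x^2/2\quad\text{and}\quad e^x-1\ge x^2\qquad(x\ge0).
\end{equation}
The second follows from $x+x^3/6\ge x^2/2$. We also use $\frac{d}{dv}\ln(e^v-\lambda)=1/s(v)$.

The function
\[
q(T)=\frac{\lambda(1-e^{-T})}T-1=\lambda\int_0^1e^{-Tx}\,dx-1
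\]
is convex, with $q(d_1)=0$ and $q'(d_1)=-s_1/d_1$. Since $\psi(v)\le v$, the hypothesis gives $w'-w\ge Tq(T)$. By concavity,
\[
V(w')-V(w)\ge V'(w')(w'-w)\ge V'(w')\,Tq(T).
\]
So \eqref{eq:pot} holds whenever
\begin{equation}\label{eq:suff}
T-\tbar(w')+V'(w')\,q(T)\ge0 .
\end{equation}

\emph{Case 1: $w'\ge d_1$.} Here $\tbar(w')=d_1$ and $V'(w')=d_1/s_1$. Inequality \eqref{eq:suff} says that $q$ lies above its tangent at $d_1$, which holds by convexity.

\emph{Case 2: $w'<d_1$ and $T\le w$.} Now $\psi(T-w)\le0$, so $\lambda(1-e^{-T})\le w'$. Define $T_0$ by $\lambda(1-e^{-T_0})=w'$. Then $T\le T_0<w'<d_1$. On $(0,d_1]$ we have $q'\le-s_1/d_1$, and $V'(w')\ge d_1/s_1$. The left side of \eqref{eq:suff} is thus nonincreasing in $T$ on this interval, and it is enough to treat $T=T_0$.

Put $\rho=w'-T_0$, $s=s(w')$ and $z=z(w')$. Then $z=s(T_0)>0$ and $q(T_0)=\rho/T_0$. By \eqref{eq:tau},
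\[
\tau(w')=T_0+\int_{T_0}^{w'}\frac{dv}{s(v)}\le T_0+\frac\rho z,
\qquad\text{so}\qquad
1-\frac{T_0}{\tau(w')}\le\frac\rho{zT_0+\rho}.
\]
After division by $\tau(w')$, \eqref{eq:suff} reads $\rho/(sT_0)\ge1-T_0/\tau(w')$. It therefore suffices to show that $(s-z)T_0\le\rho$.

Let $\mu=1-e^{-\rho}$. We have $s-z=\lambda e^{-T_0}\mu$ and $\lambda e^{-T_0}=(T_0+\rho)/(e^{T_0}-1)$. Also
\[
\rho=\sum_{k\ge1}\frac{\mu^k}k\ge\sum_{k\ge1}\frac{\mu^k}{2^{k-1}}=\frac\mu{1-\mu/2}.
\]
Together with \eqref{eq:elem}, these give
\[
\frac{(s-z)T_0}\rho=\frac{T_0^2\,\mu/\rho+T_0\,\mu}{e^{T_0}-1}
\le\frac{(1-\mu)T_0^2+\mu\,(T_0+T_0^2/2)}{e^{T_0}-1}\le1 .
\]

\emph{Case 3: $w'<d_1$ and $T>w$.} We prove \eqref{eq:pot} directly. Here $\Phi(w,T)=d_0+(e^w-\lambda)e^{-T}$, so the hypothesis is equivalent to
\begin{equation}\label{eq:case3}
T-\tau(w')\ge\int_{w'}^w\frac{dv}{s(v)} .
\end{equation}
Suppose first that $w\le w'$. Using $(T-\tau(w'))^2\ge0$, then \eqref{eq:case3}, and then the monotonicity of $\tau$,
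\[
T\bigl(T-\tau(w')\bigr)\ge\tau(w')\bigl(T-\tau(w')\bigr)\ge-\int_w^{w'}\frac{\tau(w')}{s(v)}\,dv\ge V(w)-V(w').
\]

Now suppose that $w>w'$. Multiplying \eqref{eq:case3} by $T$, we see that it suffices to show $T/s(v)\ge V'(v)$ for $v\in[w',w]$. For $v\le d_1$ this follows from $T\ge\tau(w')\ge\tau(v)$. For $v>d_1$, \eqref{eq:case3} and $s'=1-s$ give
\[
T\ge d_1+\int_{d_1}^v\frac{dx}{s(x)},\qquad
s(v)V'(v)=d_1+\frac{d_1}{s_1}\int_{d_1}^v\bigl(1-s(x)\bigr)\,dx .
\]
So we only need $\sigma(1-\sigma)\le s_1/d_1$ for all $\sigma\in[s_1,1]$. Note that $1-s_1=d_1/(e^{d_1}-1)$. If $s_1\ge1/2$, the second bound in \eqref{eq:elem} gives $\sigma(1-\sigma)\le s_1(1-s_1)\le s_1/d_1$. If $s_1<1/2$, the first bound gives $(1-s_1)(1+d_1/2)\le1$. Hence $s_1/d_1\ge(1-s_1)/2>1/4\ge\sigma(1-\sigma)$.\qed

\section*{Proof of Proposition~\ref{prop:ach}}
Call a round \emph{good} if it does not fail and each of its cuts $u$ has an epoch in $(u-\sqrt n,u]$. This depends only on the writes during the round, so different rounds are good independently and with equal probability. We show that this probability tends to $1$ for fixed $K$. The condition on epochs fails with probability $e^{-\Omega(\sqrt n)}$, which leaves the two kinds of failure.

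\emph{Too many needed versions.} Suppose that a pre-copy phase starts with $H_0$ marks, where $pH_0\to h_0\le1$ in probability. Until all $n$ objects are marked, the number of marks follows the chain $H_{k+1}\sim\Bin(H_k+1,\pbar)$. For this chain, given $H_0$, the variable $H_k$ is a sum of $H_0+k$ independent Bernoulli variables with total mean $H_0\pbar^{\,k}+\sum_{i=1}^k\pbar^{\,i}$. By Hoeffding's inequality and a union bound,
\[
pH_k=1-(1-h_0)e^{-pk}+o(1)
\]
uniformly over the phase, in probability. Since $\lambda>1$, the chain stays below $n$ with probability $1-o(1)$.

In the first phase of a round $h_0=0$. The scaled number of unmarked objects at the first cut therefore tends to $d_0+e^{-T'}<d$. After a collection, the number of marks is the number of objects unwritten for $\ell$ slots, so $h_0=\lambda e^{-d}<1$. The scaled number of unmarked objects at the next cut tends to
\[
d_0+(1-\lambda e^{-d})e^{-(T-d)}=d_0+(e^d-\lambda)e^{-T},
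\]
which is less than $d$ because $T>\tau(d)$. So each cut causes a failure with probability $o(1)$.

\emph{Pool overflow.} Let $A_k$ be the number of needed versions, read or not, that are superseded at the end of slot $u+k$. The pool demand $Z_k$ at the start of that slot satisfies $Z_0=0$ and $Z_{k+1}\le(Z_k-1)^++A_k$. An overflow therefore implies that, for some $r\le\ell$, some $r$ consecutive $A_k$ sum to at least $B+r$. Given the history at the cut, each such sum is stochastically dominated by $\Bin(\ell,1-\pbar^{\,r})$. The overflow probability is thus at most
\begin{equation}\label{eq:over}
\ell\sum_{r=1}^\ell\Prob\bigl[\Bin(\ell,1-\pbar^{\,r})\ge B+r\bigr].
\end{equation}

If $d<1$, choose $\theta>0$ with $d(e^\theta-1)<\theta$ and $\liminf\theta B_n/\ln n>1$. For large pools any small $\theta$ works. For small pools $\theta$ slightly above $1/b$ works, because $0<d<D$. The binomial mean is at most $dr$, so the Chernoff bound shows that \eqref{eq:over} is at most
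\[
\ell\,e^{-\theta B}\sum_{r\ge1}e^{-r(\theta-d(e^\theta-1))}=o(1).
\]

If $d\ge1$, then $D>1$, the pools are large, and $G(d)<\lambda m$. By \eqref{eq:G}, the binomial mean is at most $r+(G(d)+o(1))/p$, uniformly in $r\le\ell$. This is below $B+r$ by $\Omega(n)$, so \eqref{eq:over} is $o(1)$ by Hoeffding's inequality.

\emph{The average age.} Suppose that a round and its predecessor are both good. After each of the first $K-1$ cuts $u$ of the round, $y(t)\le t-u+\sqrt n$ for $u+\ell\le t<u+\ell+L$. The average age over these $(K-1)L$ slots is at most $\ell+L/2+\sqrt n$. In the other $L+\lceil T'/p\rceil$ slots of the round, the age is at most $2L+\lceil T'/p\rceil+\sqrt n$. The average age in the round is therefore at most $(d+T/2+C/K+o(1))/p$, with $C$ independent of $K$.

In general, let $X$ be the number of consecutive rounds just before the present one that are not good. The age in the present round is at most $X+2$ round lengths, and $\Prob[X\ge k]\le\epsilon^k$ with $\epsilon=o(1)$. So the event that the present round or its predecessor is not good adds $o(1/p)$ to the expected average age. Sampling adds at most $c=o(1/p)$.\qed

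\section*{Proof of Theorem~\ref{thm:blind}}
(i) Let the Reader read an unread current version whenever there is one. Let $A_t\sim\Bin(n,p)$ be the number of writes at the end of slot $t$. Then $Q(t)\le\hat Q(t)$, where $\hat Q(0)=n$ and
\[
\hat Q(t+1)=(\hat Q(t)-1)^++A_t .
\]
This is a stable discrete-time queue. Its mean converges to the stationary mean
\[
\lambda+\frac{\E[A_0(A_0-1)]}{2(1-\lambda)}\le\lambda+\frac{\lambda^2}{2(1-\lambda)} .
\]

For $v\ge1$, let $u\ge v$ be the first epoch, and let $t_v$ be the first $t\ge u$ with $\hat Q(t)=0$. The current snapshot is complete at time $t_v$, so $U(t_v)\ge v$. Hence $y(t)\le|\{v\ge1:v\le t<t_v\}|$, and
\[
\sum_{t\le N}y(t)\le\sum_{v=1}^N(t_v-v).
\]
We have $\E[u-v]\le1/(1-e^{-\lambda})$ and $\E\,\hat Q(u)\le\E\,\hat Q(v-1)+\lambda/(1-e^{-\lambda})$. By Wald's identity, $\E[t_v-u]=\E\,\hat Q(u)/(1-\lambda)$. So $\limsup_v\E[t_v-v]$ is bounded by a constant that depends only on $\lambda$.

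(ii) Let $\ell=\lfloor n/4\rfloor$ and fix $u\ge\ell$. Condition on the policy's randomness and on everything revealed before slot $u+\ell$. This determines a set of at least $n/2$ objects that are not read in slots $u-\ell,\ldots,u+\ell-1$. Their writes with timestamps in $(u-\ell,u+\ell]$ have not been revealed, and so have not influenced the choice of objects to read. Under the conditioning, these writes remain independent Bernoulli$(p)$ events.

Call such an object \emph{exposed} if it has a timestamp in $(u-\ell,u]$ and another in $(u,u+\ell]$. The objects are exposed independently, each with probability $(1-\pbar^{\,\ell})^2\to(1-e^{-\lambda/4})^2$. At the start of slot $u+\ell$, the version in $S_u$ of an exposed object is superseded and unread. So $S_u$ can become complete only if at most $B$ objects are exposed. By Hoeffding's inequality this has probability $e^{-\Omega(n)}$, uniformly over $u$ and over blind policies. The argument leading to \eqref{eq:rare}, applied for $t>k+\ell$, completes the proof.\qed

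\end{document}
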